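# How many curves are needed to improve functional principal components at no cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the sample principal component curves lowers the estimation error for some covariances and raises it for others. For $n\ge3$ fully observed Gaussian curves, call an estimator *safe* if its squared-sine risk never exceeds that of the unsmoothed estimator, whatever the mean and covariance. We determine the covariances at which a safe estimator of the first eigenfunction can be strictly better for some $n$. Let $p$ be the decay exponent of the variance left unexplained by the leading components. Strict improvement is impossible if $(n-1)(n+2)<4p$ and possible if $n\ge4\sqrt{2p+2}+5$. It is therefore possible for some $n$ exactly when $p$ is finite, and the number of curves needed is of order $1+\sqrt p$. We also give a data-driven smoothing parameter that makes Silverman's method safe for the first $K$ components when $n\ge K+13$, with strict improvement for Brownian motion. Finally, for curves recorded at $M$ points, with polynomially decaying eigenvalues and a large fixed $n$, a small fixed gain has an unavoidable worst-case cost of $M^{-\Theta(n^2)}$.

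*AMS subject classifications:* primary 62H25, 62C15; secondary 62G05

*Keywords:* Functional PCA; Roughness penalty; Admissibility; Stein phenomenon; Critical sample size

## 1. Introduction

Estimated principal component curves are usually smoothed. The method of Silverman [16] does this by adding a roughness penalty to the norm in which the curves are standardized. Expansions for a fixed covariance and a large sample indicate that a little smoothing often reduces the mean squared error [12,16]. Qi and Zhao [13] gave the method a rigorous asymptotic theory that allows rough sample curves. They noticed that their error bounds are smallest without smoothing, and they discussed why smoothing should nevertheless be useful for processes such as Brownian motion.

The covariance is unknown to the analyst. The strongest justification for smoothing would therefore be an estimator that gains at the covariances of interest and loses at no other, at the sample size actually available. This is the form of Stein's result for a normal mean [17].

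The related theory that we know addresses other comparisons. Minimax rates are available for discretely observed curves [3,7,19]. James–Stein corrections of a sample eigenvector are known to help in spiked models as the dimension tends to infinity [4,14,15]. Sun [18] obtains risk reductions in sufficiently large samples under conditions on the marginal variances. None of these results says at which covariances an improvement can be had at no cost, or how many curves it takes.

In this paper, we study these two questions for Gaussian curves and squared-sine loss. For the first eigenfunction, the answer is governed by the decay exponent $p$ of the tail sums of the eigenvalues. If $p=\infty$, as for every infinitely differentiable covariance function, an estimator that never loses must coincide with the unsmoothed one. If $p<\infty$, improvement becomes possible at a sample size of order $1+\sqrt p$. The constants in our upper and lower bounds for this sample size differ.

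Several ideas in the proofs are borrowed. The impossibility result follows Blyth's method [2]. It uses a prior on the mean of the kind introduced by Kiefer and Schwartz [8], and the Bayes rule for a uniformly distributed direction (see [1]). The positive results use the fact that the Gram matrix of high-dimensional noise is nearly a multiple of the identity [6], which also underlies [4,15].

Section 2 contains the notations and assumptions. In Section 3, we show that Silverman's method can be tuned so that it never loses. The main theorem and its counterpart for discretely recorded curves are in Section 4. All proofs are in Section 5.

## 2. Notations and main assumptions

Let $\mathcal H=L^2([0,1])$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For vectors we write $x\cdot y$ and $|x|$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $s_{\min}$ is the smallest singular value. The eigenvalues of a symmetric matrix $D$ are $\mu_1(D)\ge\mu_2(D)\ge\cdots$, with unit eigenvectors $u_i(D)$.

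**Assumption 1.** The curves $X_1,\dots,X_n$, $n\ge3$, are i.i.d. Gaussian elements of $\mathcal H$ with unknown mean $\nu$ and unknown covariance operator $\Gamma$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\gamma_1,\gamma_2,\dots$ be the eigenvalues and unit eigenfunctions of $\Gamma$. Let $\hat\gamma_k$ be the $k$-th unit eigenfunction of the sample covariance $\hat\Gamma_n$. An estimator $\psi$ is a measurable function of the curves with $\|\psi\|=1$. When $\lambda_k$ is simple, its loss is $1-(\psi,\gamma_k)^2$, and its gain in risk over $\hat\gamma_k$ is
$$\Delta_k(\psi;\nu,\Gamma)=E(\psi,\gamma_k)^2-E(\hat\gamma_k,\gamma_k)^2 .$$

**Definition.** An estimator $\psi$ of $\gamma_k$ is *safe* if $\Delta_k(\psi;\nu,\Gamma)\ge0$ for every $\nu$ and every $\Gamma$ whose $k$-th eigenvalue is simple. A covariance $\Gamma$ with $\lambda_1>\lambda_2$ is *improvable with $n$ curves* if some safe estimator of $\gamma_1$ has $\Delta_1(\psi;\nu,\Gamma)>0$ for some $\nu$.

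**Remark.** (1) Safety involves no smoothness of the eigenfunctions and no lower bound on the eigenvalue gaps.

(2) Some restriction on the distribution is necessary. Rare, very large outliers can move the first eigenfunction arbitrarily close to any unit function $f$ while hardly changing the law of the sample. Safety over all distributions would thus give $E(\psi,f)^2\ge E(\hat\gamma_1,f)^2$ for all $f$. Summing over an orthonormal basis then forces equality.

Define the unexplained variance and its decay exponent by
$$\tau_M=\sum_{j>M}\lambda_j,\qquad p(\Gamma)=\limsup_{M\to\infty}\frac{\log(1/\tau_M)}{\log M}\in[0,\infty].\tag{2.1}$$
If $\lambda_j\asymp j^{-\beta}$, then $p=\beta-1$. Brownian motion has $p=1$, and its $q$-fold integral has $p=2q+1$. Covariances of finite rank and infinitely differentiable covariance functions have $p=\infty$.

Put $m=n-1$. The Helmert transformation gives independent $N(0,\Gamma)$ curves $Y_1,\dots,Y_m$, independent of the sample mean $\bar X$, with $\sum_iY_i\otimes Y_i=n\hat\Gamma_n$. Define $Y:\mathbb R^m\to\mathcal H$ by $Yx=\sum_ix_iY_i$, and let $G=Y^*Y$. Then $\hat\gamma_k=Yu_k(G)/\sqrt{\mu_k(G)}$.

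For a nonnegative trace class operator $A$ with eigenvalues $a_1\ge a_2\ge\cdots$, put
$$T_k(A)=\sum_{j\ge k}a_j,\qquad H_k(A)=\Big(\sum_{j\ge k}a_j^2\Big)^{1/2}.$$

## 3. Silverman's approach with a safe smoothing parameter

Let $Q$ be a nonnegative self-adjoint operator and let $S_\alpha=(I+\alpha Q)^{-1/2}$. The *usual penalty* is the operator $Q$ associated with the form $\int(f'')^2$ on the Sobolev space $W_2^2([0,1])$. Silverman's estimator $\hat\gamma_k^{[\alpha]}$ is obtained by applying $S_\alpha$ to the $k$-th eigenfunction of $S_\alpha\hat\Gamma_nS_\alpha$ and normalizing [13, Lemma 6]. Equivalently,
$$\hat\gamma_k^{[\alpha]}=\frac{S_\alpha^2Yu'}{\|S_\alpha^2Yu'\|},\qquad u'=u_k(Y^*S_\alpha^2Y).\tag{3.1}$$

Fix a number of components $K$ and constants $\theta,\epsilon>0$. For $l=0,1,\dots$, let $B_l=I-S_{2^{-l}}^2$ and $D_l=Y^*B_lY$. Define
$$\hat t_l=\frac{\operatorname{tr}D_l}{m},\qquad \hat h_l=\|D_l-\hat t_lI\|_F,\qquad \hat R=\sum_{l\ge0}\frac{\hat h_l}{\hat t_l^{\,1+\theta}},\qquad \hat\omega=\min_{k\le K}\Big(1-\frac{\mu_{k+1}(G)}{\mu_k(G)}\Big).$$
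We choose
$$\hat\alpha=2^{-\hat l},\qquad \hat l=\min\{l\ge0:\hat R\,\hat t_l^{\,\theta}\le\epsilon\hat\omega^2\}.\tag{3.2}$$
If $\hat t_0$, $\mu_K(G)$ or $\hat\omega$ vanishes, or if $\hat R=\infty$, we set $\hat\alpha=0$. The rule is invariant under shifts and rescaling of the curves.

The population counterpart of $\hat R$ is
$$R(\Gamma)=\sum_{l\ge0}\frac{h_l}{t_l^{1+\theta}},\qquad t_l=T_1(A_l),\quad h_l=H_1(A_l),\quad A_l=\Gamma^{1/2}B_l\Gamma^{1/2},$$
with $R(\Gamma)=\infty$ if $t_0=0$.

**Theorem 3.1.** *Suppose that Assumption 1 holds and $n>K+7+2\theta+2/\theta$. There is $\epsilon_0=\epsilon_0(n,K,\theta)>0$ such that, for every $0<\epsilon\le\epsilon_0$, every $Q$ and every $k\le K$, the estimator $\hat\gamma_k^{[\hat\alpha]}$ is safe. Its gain is strictly positive if and only if $R(\Gamma)<\infty$.*

**Corollary 3.1.** *Under the conditions of Theorem 3.1, take the usual penalty.*

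*(a) Let $1/2<s\le2$ and $\theta<1/(4s-2)$. The gain is strictly positive whenever the range of $\Gamma^{1/2}$ lies in $W_2^s([0,1])$ and $\inf_jj^{2s}\lambda_j>0$.*

*(b) If $K=1$ and $\theta<1/2$, the supremum of the gain over $\Gamma$ equals $1$.*

**Remark.** (1) Brownian motion, the Brownian bridge and Ornstein–Uhlenbeck processes satisfy (a) with $s=1$. With $\theta=2/5$, one safe rule improves all of their first $K$ components as soon as $n\ge K+13$.

(2) We have not optimized $\epsilon_0$. Part (b) shows that the gain can be large, but at a given covariance it may be very small.

## 4. The critical number of curves

We now allow arbitrary estimators of the first eigenfunction.

**Theorem 4.1.** *Under Assumption 1, let $\Gamma$ satisfy $\lambda_1>\lambda_2$, and put $p=p(\Gamma)$.*

*(a) If $(n-1)(n+2)<4p$, then every safe estimator of $\gamma_1$ equals $\pm\hat\gamma_1$ almost surely under $(\nu,\Gamma)$, for every $\nu$.*

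*(b) If $\lfloor(n-1)/4\rfloor^2>2p+2$, then there is a safe estimator $\psi$ with $\Delta_1(\psi;\nu,\Gamma)>0$ for every $\nu$.*

Solving the two inequalities for $n$ gives the following characterization.

**Corollary 4.1.** *A covariance $\Gamma$ with $\lambda_1>\lambda_2$ is improvable for some $n\ge3$ if and only if $p(\Gamma)<\infty$. In that case the least such $n$, denoted $n^*(\Gamma)$, satisfies*
$$2\sqrt{p}-\tfrac12<n^*(\Gamma)\le4\sqrt{2p+2}+5 .$$

**Remark.** (1) The criterion depends only on the eigenvalues. Infinite rank is not enough, and smooth eigenfunctions are neither necessary nor sufficient. For example, the squared exponential covariance is not improvable for any $n\ge3$.

(2) The estimator in (b) is built from $\Gamma$, as a James–Stein estimator is built from its shrinkage target. It remains safe when this guess is wrong. It is not Silverman's estimator. The rule (3.2) uses a number of curves linear in $1/\theta$, and a different construction is used to reach the square root order.

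(3) We do not know whether $n^*(\Gamma)/\sqrt{p(\Gamma)}$ converges as $p(\Gamma)\to\infty$.

Suppose next that the curves are recorded at $M$ points, so that $\mathcal H$ is replaced by $\mathbb R^M$. Every covariance then has finite rank, and any gain must be paid for somewhere. For a covariance matrix $\Gamma_M$, define the price of a gain $g$ by
$$\mathcal E_M(g)=\inf\Big\{\sup_{\nu,\Gamma}\big[-\Delta_1(\psi;\nu,\Gamma)\big]\;:\;\Delta_1(\psi;0,\Gamma_M)\ge g\Big\}.$$
The supremum is over all means and all nonnegative definite matrices with a simple largest eigenvalue.

**Theorem 4.2.** *Let $\Gamma_M$ be $M\times M$ covariance matrices with simple largest eigenvalues. Suppose that $\operatorname{tr}\Gamma_M\le C_0$ and $\lambda_j(\Gamma_M)\ge j^{-\beta}/C_0$ for all $j\le M$, where $\beta>1$. Fix the number $n$ of Gaussian observations so that $r=\lfloor(n-1)/4\rfloor$ satisfies $r^2>2\beta$, and fix $b<r^2/2-1$. Then there is $g_0>0$ such that, for each $0<g\le g_0$ and all large $M$,*
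$$c\,M^{-(n-1)(n+2)/4}\le\mathcal E_M(g)\le C\,M^{-b},$$
*where $c,C>0$ do not depend on $M$.*

**Remark.** Both exponents can be taken of order $n^2$. The hypotheses hold with $\beta=2$ and $n\ge13$ for Brownian motion recorded at the points $i/M$ and scaled by $M^{-1/2}$, with or without i.i.d. Gaussian measurement errors.

## 5. Proofs

Unless stated otherwise, constants $c,C$ depend only on $n$ and on the fixed exponents. They do not depend on the covariance, the level $l$ or $\epsilon$, and $O_P$ is uniform in the same sense. We write $U\in\mathcal M(s)$ if $E|U|^{s'}$ is bounded by such a constant for each $0<s'<s$. By Hölder's inequality, a product of variables $U_i\in\mathcal M(s_i)$ belongs to $\mathcal M(s)$ with $1/s=\sum1/s_i$.

Write $Y_i=\Gamma^{1/2}W_i$, where the $W_i$ are independent Gaussian white noises, and put $z(f)=(W_i(f))_{i\le m}$. For a bounded operator $B\ge0$, let $A=\Gamma^{1/2}B\Gamma^{1/2}$ have eigenpairs $(a_j,f_j)$. Then
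$$D=Y^*BY=\sum_ja_jz_jz_j^\top,\tag{5.1}$$
where the $z_j=z(f_j)$ are independent $N(0,I_m)$ vectors. Put $E_k(D)=\sum_{j\ge k}a_j(z_jz_j^\top-I)$. If $\Gamma\gamma=\lambda\gamma$ with $\lambda>0$, then
$$Y^*\gamma=\sqrt\lambda\,z(\gamma),\qquad Y^*B\gamma=z(A\gamma)/\sqrt\lambda .\tag{5.2}$$

We shall use the fact that $s_{\min}(Z)^{-2}\le\sum_id_i^{-2}$, where $d_i$ is the distance from the $i$-th column of $Z$ to the span of the others. For a standard Gaussian $m\times k$ matrix, this gives
$$1/s_{\min}(Z)\in\mathcal M(m-k+1).\tag{5.3}$$
Standard facts about Wishart matrices can be found in [10].

**Lemma 1.** *Let $D$ be as in (5.1), with $k\le m$ and $a_k>0$. Omit the arguments $D$ and $A$.*

*(i) We have $T_k-\|E_k\|\le\mu_m\le\mu_k\le T_k+\|E_k\|$. Both $\|E_k\|_F/H_k$ and $\mu_k/T_k$ belong to $\mathcal M(\infty)$.*

*(ii) We have $T_k/\mu_k\in\mathcal M((m-k+1)/2)$.*

*(iii) If $k<m$, then $H_k/(\mu_k-\mu_{k+1})=O_P(1)$ and $1/|u_k\cdot z_k|=O_P(1)$.*

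**Proof.** (i) The matrix $D-T_kI-E_k$ is nonnegative and has rank less than $k$, so Weyl's inequalities apply. The entries of $E_k$ are quadratic Gaussian chaoses with variance at most $2H_k^2$. Finally, $H_k\le T_k$.

(ii) Split the indices into residue classes modulo $k$. In each class, $\sum a_j\ge\sum_{i\ge1}a_{ik}\ge T_k/k$. Select one index from each class with probability proportional to $a_j$. This shows that $D$ dominates $T_k/k$ times a convex combination of matrices $ZZ^\top$, where each $Z$ is standard Gaussian of size $m\times k$.

The function $D\mapsto\sum_{i\ge k}\mu_i(D)$ is concave and increasing. Hence $m\mu_k$ is at least $T_k/k$ times a convex combination of the variables $s_{\min}(Z)^2$. Now apply Jensen's inequality and (5.3).

(iii) First suppose that all $a_j$ are positive. Then $D$ has a density, so its eigenvalues are distinct. We prove the following statements by induction on $k$, for all $m$:

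- $(O_k)$: if $m\ge k$, then $1/|u_k\cdot z_j|=O_P(1)$ uniformly in $j\ge k$.
- $(G_k)$: if $m>k$, then $H_k/(\mu_k-\mu_{k+1})=O_P(1)$.

For $(O_k)$, let $\mu_i'$ be the eigenvalues of $D-a_jz_jz_j^\top$. Let $y_i$ be the coordinates of $z_j$ in the eigenbasis of this matrix; they are independent standard normal variables. With $\mu_0'=\infty$, we have $\mu_k'<\mu_k<\mu_{k-1}'$ and
$$\sum_i\frac{y_i^2}{\mu_k-\mu_i'}=\frac1{a_j},\qquad \frac1{(u_k\cdot z_j)^2}=a_j^2\sum_i\frac{y_i^2}{(\mu_k-\mu_i')^2}.$$
Let $d$ be the distance from $\mu_k$ to $\{\mu_k',\mu_{k-1}'\}$. Separating the positive and negative terms in the first identity gives
$$\frac{a_j}{d}\,\min_iy_i^2\le1+\frac{2a_j|y|^2}{\mu_{k-1}'-\mu_k'} .$$
For $k=1$ the right side is $1$. For $k>1$ it is $O_P(1)$ by $(G_{k-1})$, since $a_j\le a_{k-1}$. The second identity then gives $1/|u_k\cdot z_j|\le a_j|y|/d=O_P(1)$.

For $(G_k)$ we use a principal minor, as in [11]. Let $(\mu^\circ,v)$ be the $k$-th eigenpair of the leading $(m-1)\times(m-1)$ submatrix of $D$. Let $y$ be the last column of $D$ without its last entry. On vectors, a superscript $\circ$ deletes the last coordinate. The eigenvalue equation gives
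$$u_{k,m}\,(v\cdot y)=(\mu_k-\mu^\circ)\,(v\cdot u_k^\circ).$$
By interlacing, $\mu_k-\mu_{k+1}\ge|u_{k,m}|\,|v\cdot y|$. The vector $u_k$ is uniform on the sphere up to sign, so $1/|u_{k,m}|=O_P(1)$. Given all the $z_j^\circ$, the variable $v\cdot y$ is centered normal with variance at least $\sum_{j\ge k}a_j^2(v\cdot z_j^\circ)^2$.

If nonnegative variables satisfy $P(U_j\le x)\le\pi$ for all $j$, then any convex combination of them is below $x/2$ with probability at most $2\pi$, by Markov's inequality. Thus $(O_k)$ for $m-1$ shows that $H_k^2$ divided by this variance is $O_P(1)$. This proves $(G_k)$.

For finite rank, add $\delta2^{-j}$ to $a_j$ and let $\delta\to0$. The uniform gap bounds pass to the limit. They make $\mu_k$ simple, so the eigenvector bound passes to the limit too. □

Let $e_r$ denote the $r$-th elementary symmetric function of the eigenvalues. The next lemma gives a statistic with negative moments up to an order that can be quadratic in $m$.

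**Lemma 2.** *Let $r\le N\le m/2$ and $a_r>0$. Let $F$ be the upper right $N\times N$ block of $D$, and put*
$$V(D)=e_r(FF^\top)^{1/(2r)},\qquad v(A)=e_r(A^2)^{1/(2r)}.$$
*Then $H_r/\sqrt r\le v\le H_1$, $V/v\in\mathcal M(\infty)$ and $v/V\in\mathcal M(r(N-r+1))$.*

**Proof.** The number $e_r(A^2)$ is at most $H_1^{2r}$. It is at least the product of the sums of $a_j^2$ over the $r$ residue classes, and each of these sums is at least $H_r^2/r$.

Let $\Lambda$ be a product of independent $\chi^2_N,\dots,\chi^2_{N-r+1}$ variables. Let $z_j'$ consist of the first $N$ coordinates of $z_j$, and put $\Sigma=\sum_ja_j^2z_j'z_j'^\top$. By the Cauchy–Binet formula, $e_r(\Sigma)/e_r(A^2)$ is a convex combination of variables distributed as $\Lambda$.

Given the $z_j'$, the columns of $F$ are independent $N(0,\Sigma)$ vectors. Expanding in principal minors shows that $e_r(FF^\top)/e_r(\Sigma)$ is conditionally a convex combination of the same kind. The variable $\Lambda$ has all positive moments, and negative moments of every order below $(N-r+1)/2$. Two applications of Jensen's inequality finish the proof. □

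**Lemma 3.** *Let $R=\sum r_l$ with constants $r_l>0$, and let $\hat R=\sum\hat r_l$ with positive random terms. Suppose that $E(r_l/\hat r_l)^s\le C$ for all $l$, where $s>0$. If $R<\infty$, then $E(R/\hat R)^s\le C$. If $R=\infty$, then $\hat R=\infty$ almost surely.*

**Proof.** The first claim is Jensen's inequality with weights $r_l/R$. Applied to partial sums, it gives $P(\hat R\le x)\le Cx^s(\sum_{l\le L}r_l)^{-s}$, which proves the second claim. □

**Proof of Theorem 3.1.** If $t_0=0$, then $\hat\alpha=0$. Otherwise all $t_l$ are positive. Lemma 1 gives $\hat t_l/t_l\in\mathcal M(\infty)$ and $t_l/\hat t_l\in\mathcal M(m/2)$. With $r=1$ and $N=\lfloor m/2\rfloor$ in Lemma 2, we have $V(D_l)\le\hat h_l\le\|E_1(D_l)\|_F$. By Lemma 3, $R=R(\Gamma)=\infty$ implies $\hat\alpha=0$ almost surely, and the gain is zero.

Let $R<\infty$. Then $\Gamma$ has infinite rank, because otherwise $h_l/t_l$ would be bounded below. Put $s_0=(m-K)/2$, so that $s_0>3+\theta+1/\theta$. Lemma 3 and a first moment bound give
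$$R/\hat R\in\mathcal M(s_0),\qquad \hat R/R=O_P(1).$$
Put $\omega=\min_{k\le K}H_k(\Gamma)/T_k(\Gamma)$. By Lemma 1(i),
$$\hat\omega\le4\|E_k(G)\|/T_k(\Gamma),\qquad k\le K.\tag{5.4}$$
Thus $\hat\omega/\omega\in\mathcal M(\infty)$. Lemma 1(iii) gives $\omega/\hat\omega=O_P(1)$.

Define $\hat\sigma=\min\{\hat t_0,(\epsilon\hat\omega^2/\hat R)^{1/\theta}\}$, and define $\sigma$ by removing the hats. We have $B_{l+1}\le B_l\le2B_{l+1}$, and $B_l\to0$ strongly. Hence $\hat\sigma/2\le\hat t_{\hat l}\le\hat\sigma$. The ratio $\hat\sigma/\sigma$ lies between $\hat t_0/t_0$ and $\{(\hat\omega/\omega)^2R/\hat R\}^{1/\theta}$. Therefore
$$\hat\sigma/\sigma\in\mathcal M(\theta s_0),\qquad \sigma/\hat\sigma=O_P(1).\tag{5.5}$$

Fix $k\le K$. Write $\lambda=\lambda_k$, $T=T_k(\Gamma)$, $\mu=\mu_k(G)$, $u=u_k(G)$, $z=z(\gamma_k)$ and $\zeta_l=z(A_l\gamma_k)$. We omit the index $\hat l$. By (3.2), $\hat h\le\epsilon\hat\omega^2\hat t$.

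Let $\epsilon\le1/2$, and let $(\mu',u')$ be the $k$-th eigenpair of $G-D$. Then $0<\mu'\le\mu-\hat t/2$. The Davis–Kahan inequality in the form of [20, Corollary 1] bounds the sine of the angle between corresponding eigenvectors by twice the norm of the perturbation divided by the unperturbed gap. Applied to $G$ and $G-(D-\hat tI)$, it gives
$$\|u'u'^\top-uu^\top\|\le2\hat h/(\hat\omega\mu).$$
Since $(I-B)^2\le I-B$, formulas (3.1) and (5.2) give
$$(\hat\gamma_k^{[\hat\alpha]},\gamma_k)^2\ge\frac{\{u'\cdot(\sqrt\lambda z-\zeta/\sqrt\lambda)\}^2}{\mu'}\ge\frac1\mu\Big(1+\frac{\hat t}{2\mu}\Big)\Big(\lambda(u\cdot z)^2-\frac{2\lambda|z|^2\hat h}{\hat\omega\mu}-2|z||\zeta|\Big).$$

Put $\hat S=\sum_l|\zeta_l|/\hat t_l^{\,1+\theta}$, so that $|\zeta|\le\epsilon\hat\omega^2\hat\sigma\hat S/\hat R$. As $\|A_l\gamma_k\|\le h_l$, Minkowski's inequality gives $\hat S/R\in\mathcal M(s_0/(1+\theta))$. Since $(\hat\gamma_k,\gamma_k)^2=\lambda(u\cdot z)^2/\mu$ and $\hat t<2\mu$, we obtain
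$$(\hat\gamma_k^{[\hat\alpha]},\gamma_k)^2-(\hat\gamma_k,\gamma_k)^2\ge\frac{\lambda(u\cdot z)^2\hat\sigma}{4\mu^2}-4\epsilon\hat\sigma\Big(\frac{\lambda|z|^2}{\mu^2}+\frac{|z|\hat\omega^2\hat S}{\mu\hat R}\Big).\tag{5.6}$$

Let $g_*=\lambda\sigma/T^2$. By Lemma 1 and (5.5), the first term on the right is at least $cg_*$ with probability at least $1/2$. By (5.4) and $H_k(\Gamma)^2\le\lambda T$, the subtracted term is at most
$$C\epsilon g_*\,\frac{\hat\sigma}{\sigma}\Big\{|z|^2\Big(\frac T\mu\Big)^2+|z|\,\frac{\|E_k(G)\|^2}{H_k(\Gamma)^2}\,\frac T\mu\,\frac{\hat S}{R}\,\frac R{\hat R}\Big\}.$$
In each product, the reciprocal moment orders sum to at most $(3+\theta+1/\theta)/s_0<1$. The expectation is therefore at most $C\epsilon g_*$. The gain is at least $(c/2-C\epsilon)g_*$, which is positive for small $\epsilon$. □

**Proof of Corollary 3.1.** The eigenvalues of $I+Q$ are of order $j^4$. Let $\phi_j$ be its eigenfunctions, with $\phi_1$ constant, and put $J=2^{l/4}$.

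(a) By interpolation [9], the domain of $(I+Q)^{s/4}$ is $W_2^s$. The closed graph theorem gives $\Gamma\le C(I+Q)^{-s/2}$, where constants may now depend on $\Gamma$. Hence
$$h_l^2\le C\sum_jj^{-4s}\min\{1,(j/J)^8\}\le CJ^{1-4s}.$$
All but $CJ$ of the eigenvalues of $B_l$ are at least $1/2$, so $t_l\ge\frac12\sum_{j>CJ}\lambda_j\ge cJ^{1-2s}$. Thus $h_l/t_l^{1+\theta}\le CJ^{-1/2+\theta(2s-1)}$, which is summable in $l$.

(b) Fix $b>0$, take $\Gamma=\phi_1\otimes\phi_1+bN\sum_{j>N}j^{-2}\phi_j\otimes\phi_j$, and let $N\to\infty$. Constants may depend on $b$. For $J\le N$ we have $t_l\ge c$ and $h_l\le CN^{-1/2}$. For $J>N$ we have $t_l\ge cN/J$ and $h_l\le CNJ^{-3/2}$. Hence $R(\Gamma)\le CN^{-1/2}\log N$, and $\hat R\to0$ in probability.

With $z=z(\phi_1)$, we also have $G\to zz^\top+bI$ and $Y^*S_1^2Y\to zz^\top$ in probability. So $P(\hat\alpha=1)\to1$ and $(\hat\gamma_1^{[\hat\alpha]},\phi_1)^2\to1$, whereas $(\hat\gamma_1,\phi_1)^2\to|z|^2/(|z|^2+b)$. Now let $b\to\infty$. □

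We turn to the impossibility results. Let $\Gamma$ have rank at least $M\ge m$. A superscript $h$ denotes the part of $\Gamma$ or $Y$ in the span of $\gamma_1,\dots,\gamma_M$, and a superscript $t$ denotes the remaining part. Thus $G=G^h+G^t$ and $Y^h=(\Gamma^h)^{1/2}Z$, where $Z$ is a standard Gaussian $M\times m$ matrix. Let $\hat\gamma^h$ be the first sample eigenfunction of $Y^h$, and put $g^h=\mu_1(G^h)-\mu_2(G^h)$. For $0<\delta<1$, define
$$\mathcal A=\{\delta I\le G^h\le I/\delta,\ \ g^h\ge\delta,\ \ \|Z\|_F^2\le M/\delta\}.$$

**Lemma 4.** *Suppose that $\Delta_1(\psi;\cdot,\cdot)\ge-e$ at all parameter values, where $e\ge0$. Then, under $(\nu,\Gamma)$,*
$$E\big[\{1-(\psi,\hat\gamma^h)^2\}1_{\mathcal A}\big]\le C(n,\delta)\,M^{m(m+3)/4}\,(e+\tau_M).$$

**Proof.** We may assume $\tau_M\le1$. Constants may depend on $\delta$. Let $P$ be the law of $(\bar X,Y)$ under $(\nu,\Gamma)$. We construct a prior under which $\hat\gamma_1$ is almost Bayes, and whose marginal law dominates a small multiple of $P$.

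*The prior.* Draw an $m$-dimensional space $\mathcal V$ with the law that the range of $Y^h$ has under $P$. Let $\Pi$ be the projection onto $\mathcal V$. Draw $\gamma$ uniformly from the unit sphere of $\mathcal V$, and set
$$\Gamma_*=\Pi+\gamma\otimes\gamma+\Gamma^t,\qquad \nu_*\sim N\big(\nu,\ (\Gamma^h+\Pi-\gamma\otimes\gamma)/n\big).$$
The largest eigenvalue of $\Gamma_*$ is simple, with eigenfunction $\gamma$. Let $P_*$ be the resulting law. Given $(\mathcal V,\gamma)$, the mean $\bar X$ is independent of $Y$. Its law is $N(\nu,(\Gamma+2\Pi)/n)$, which does not involve $\gamma$.

*The Bayes rule.* The data determine $\mathcal V$. The posterior density of $\gamma$ on its sphere is proportional to $\exp\{\frac14\sum_i(Y_i^h,\gamma)^2\}$. By sign symmetry, $\Theta=E_*(\gamma\otimes\gamma\mid\text{data})$ is diagonal in the sample eigenbasis of $Y^h$. Its diagonal entries $\pi_i$ are continuous functions of the eigenvalues $\mu_i=\mu_i(G^h)$.

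If $\mu_i>\mu_j$, then $\pi_i>\pi_j$. Indeed, after exchanging the coordinates $x_i,x_j$ in the posterior integral, $\pi_i-\pi_j$ is the integral, with a positive weight, of
$$(x_i^2-x_j^2)\Big\{\exp\frac{\mu_ix_i^2+\mu_jx_j^2}4-\exp\frac{\mu_ix_j^2+\mu_jx_i^2}4\Big\},$$
which is positive almost everywhere. By compactness, $\pi_1-\pi_2\ge c$ on $\mathcal A$. Moreover,
$$(\psi,\Theta\psi)\le\pi_1-(\pi_1-\pi_2)\{1-(\psi,\hat\gamma^h)^2\},\qquad(\hat\gamma_1,\Theta\hat\gamma_1)\ge\pi_1-\{1-(\hat\gamma_1,\hat\gamma^h)^2\}.$$
Averaging the hypothesis over the prior gives
$$c\,E_*\big[\{1-(\psi,\hat\gamma^h)^2\}1_{\mathcal A}\big]\le e+E_*\{1-(\hat\gamma_1,\hat\gamma^h)^2\}.\tag{5.7}$$

Let $u=u_1(G)$ and $u^h=u_1(G^h)$. Then $(\hat\gamma_1,\hat\gamma^h)^2=(u\cdot u^h)^2\mu_1(G^h)/\mu_1(G)$. From $u^\top G^hu\ge\mu_1(G^h)-\|G^t\|$ we get $1-(u\cdot u^h)^2\le\|G^t\|/g^h$. The same bound holds for $1-\mu_1(G^h)/\mu_1(G)$. By independence, the last expectation in (5.7) is at most $2m\tau_ME_*(1/g^h)$.

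Under $P_*$, the law of $G^h$ is bounded by a constant times the Wishart law with $m$ degrees of freedom and scale $2I$. The eigenvalue density of that law contains the factor $\mu_1-\mu_2$, so $E_*(1/g^h)\le C$. The right side of (5.7) is therefore at most $e+C\tau_M$.

*Comparison of the laws.* It remains to show that $P_*\ge cM^{-m(m+3)/4}P$ on $\mathcal A$. The space $\mathcal V$ and the independent part $Y^t$ have the same laws under $P$ and $P_*$. We compare $\bar X$ and $Y^h$ given $\mathcal V$.

The density ratio for $\bar X$ is at least
$$\det\{I+2(\Gamma^h)^{-1/2}\Pi(\Gamma^h)^{-1/2}\}^{-1/2}=\det\{I+2Z(G^h)^{-1}Z^\top\}^{-1/2}.$$
The matrix $Z(G^h)^{-1}Z^\top$ has rank $m$, and its norm is at most $M/\delta^2$ on $\mathcal A$. So this ratio is at least $cM^{-m/2}$.

Write $Z=OU$, where the columns of $O$ form an orthonormal basis of $(\Gamma^h)^{-1/2}\mathcal V$ chosen as a function of $\mathcal V$, and $U$ is $m\times m$. Under $P$, the conditional density of $U$ is
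$$c_M^{-1}(2\pi)^{-m^2/2}\,|\det U|^{M-m}\exp(-\|U\|_F^2/2),\qquad c_M=\prod_{i=1}^mE(\chi_i^2)^{(M-m)/2}.$$
This holds because $U$ is invariant under left orthogonal transformations and $U^\top U$ is Wishart with $M$ degrees of freedom.

Under $P_*$, the density of $Y^h$ on $\mathcal V^m$ is at least $c$ on $\mathcal A$. The linear map $U\mapsto Y^h$ has Jacobian $(\det G^h)^{m/2}/|\det U|^m$. The density ratio for $Y^h$ on $\mathcal A$ is thus at least
$$\frac{c\,c_M}{\sup_U|\det U|^M\exp(-\|U\|_F^2/2)}=\frac{c\,c_M}{M^{mM/2}\exp(-mM/2)}\ge c\prod_{i=1}^mM^{(i-m-1)/2}=cM^{-m(m+1)/4},$$
by Stirling's formula. Multiplying the two ratios completes the proof. □

**Proof of Theorem 4.1(a).** Let $\psi$ be safe and let $\Gamma$ have infinite rank. Since $m(m+3)=(n-1)(n+2)<4p$, we have $M^{m(m+3)/4}\tau_M\to0$ along a subsequence. Almost surely $G^h\to G$, and $G$ has distinct positive eigenvalues. Hence $\hat\gamma^h\to\hat\gamma_1$ up to sign, and $\limsup_MP(\mathcal A^c)$ tends to zero as $\delta\to0$. Lemma 4 with $e=0$ gives $E\{1-(\psi,\hat\gamma_1)^2\}=0$.

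If $\Gamma$ has finite rank, use the same prior with $\mathcal V$ equal to the range of $\Gamma$, $\Gamma^h=\Gamma$ and $\Gamma^t=0$. Then $\hat\gamma_1$ is the unique Bayes rule up to sign, and $P_*$ is equivalent to $P$. A safe estimator is also a Bayes rule, so it equals $\pm\hat\gamma_1$ almost surely. □

For part (b), we need to know that the leading eigenvector of $G$ is not confined to the span of a few score vectors.

**Lemma 5.** *Let $r\ge2$, $m\ge2r$ and $\lambda_{2r}>0$. Fix orthonormal $f_1,\dots,f_{r-1}\in\mathcal H$. Let $P_0$ be the projection onto the orthogonal complement of $z(f_1),\dots,z(f_{r-1})$ in $\mathbb R^m$. Then, uniformly in the $f_j$,*
$$\frac{H_{2r}(\Gamma)}{T_1(\Gamma)\,|P_0u_1(G)|}=O_P(1).$$

**Proof.** Let $\mathcal F$ be the span of the $f_j$. Condition on the $z(f_j)$, and rotate $\mathbb R^m$ so that they span the first $r-1$ coordinates. The rotated noises $W_i$, $i\ge r$, vanish on $\mathcal F$. On $\mathcal F^\perp$, all the $W_i$ remain independent white noises. For $j<r\le i$ we therefore have $G_{ij}=W_i(y_j)$, where $y_j$ is the projection of $\Gamma W_j$ onto $\mathcal F^\perp$.

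The $y_j$ are independent Gaussian elements. Their covariance is the square of the compression of $\Gamma$ to $\mathcal F^\perp$. Project $y_j$ off the span of the other $r-2$ elements. By interlacing, the resulting conditional covariance has trace at least $H_{2r}(\Gamma)^2$. By Anderson's inequality, the squared norm of this projection is stochastically larger than $H_{2r}(\Gamma)^2$ times a convex combination of $\chi_1^2$ variables. Thus $H_{2r}(\Gamma)/s_{\min}(y_1,\dots,y_{r-1})=O_P(1)$.

Given the $y_j$, the block $(G_{ij})_{j<r\le i}$ has independent centered Gaussian rows, whose covariance is the Gram matrix of the $y_j$. By (5.3), its smallest singular value $s$ satisfies $H_{2r}(\Gamma)/s=O_P(1)$.

For $u=u_1(G)$ and $\mu=\mu_1(G)$, we have $P_0G(I-P_0)u=(\mu-P_0GP_0)P_0u$. Hence $s\,|(I-P_0)u|\le\mu|P_0u|$, and so $|P_0u|\ge s/(\sqrt2\mu)$. Finally, $\mu=O_P(T_1(\Gamma))$. □

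**Proof of Theorem 4.1(b).** Write $\Gamma_0$ for the covariance at which we want to gain, and $\Gamma$ for the true covariance. Put $r=\lfloor m/4\rfloor\ge2$, and choose $\kappa$ with $2p<\kappa<r^2-2$. We use Lemma 2 with $N=2r$. The symbols $B_l$, $\hat R$, $\hat l$ and $\hat h$ are redefined in this proof.

*Step 1: the operators.* Let $\tilde\Gamma_0=\Gamma_0(I+\Gamma_0)^{-1}$, with eigenvalues $\tilde\lambda_j$. It has the same exponent $p$ as $\Gamma_0$. Choose $p'>p$ and $\delta>0$ with $(2+4\delta)p'\le\kappa-\delta$, and put $N_l=2r\lceil2^{(2+4\delta)l}\rceil$. By (2.1), there is $c_0>0$, depending on $\Gamma_0$, such that
$$\sum_j\min(\tilde\lambda_j,\tilde\lambda_{N_l})\ge c_02^{-(\kappa-\delta)l},\qquad l\ge0.\tag{5.8}$$

Let $B_l$ multiply the $j$-th eigenfunction of $\Gamma_0$ by $s_l\min(1,\tilde\lambda_{N_l}/\tilde\lambda_j)$ and vanish on the null space of $\Gamma_0$. Choose $s_l\in(0,1]$ so that $A_l^0=\tilde\Gamma_0^{1/2}B_l\tilde\Gamma_0^{1/2}$ has trace $c_02^{-(\kappa-\delta)l}$. Then $0\le B_l\le I$. The largest $N_l$ eigenvalues of $A_l^0$ are equal, so $T_r(A_l^0)\ge T_1(A_l^0)/2$ and $H_1(A_l^0)^2\le T_1(A_l^0)^2/N_l$. Consequently
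$$T_r(A_l^0)\ge\tfrac12c_02^{-(\kappa-\delta)l},\qquad v(A_l^0)\le c_02^{-(\kappa+1+\delta)l}.\tag{5.9}$$

*Step 2: the estimator.* With $D_l=Y^*B_lY$ and $0<\epsilon<1$, define
$$\hat R=1+\sum_l2^{(\kappa+1)l}V(D_l),\qquad \hat R'=1+\sum_l\frac{2^{-\kappa l}}{\mu_r(D_l)},\qquad \hat\rho=\frac{\mu_{2r}(G)-\mu_{2r+1}(G)}{1+\operatorname{tr}G},$$
$$\hat l=\big\lceil\log_2(\epsilon^{-2}\hat R\hat R'\hat\rho^{-5})\big\rceil,\qquad \hat h=\epsilon\hat\rho^4\,2^{-\kappa\hat l}/\hat R'.$$
Write $B=B_{\hat l}$, $D=D_{\hat l}$, $u=u_1(G)$ and $\mu=\mu_1(G)$. Let $\Pi$ be the spectral projection of $D$ for the eigenvalues not exceeding $\mu_r(D)+\hat h$. Put $x=\Pi u$ and $w=\exp(-\operatorname{tr}G/2)$, and define
$$\psi=\frac{Yu-wBYx}{\|Yu-wBYx\|}.$$
If $\hat R\hat R'=\infty$ or $\hat\rho=0$, set $x=0$. If the denominator vanishes, set $\psi=\hat\gamma_1$.

We have $u^\top Dx=x^\top Dx\le\mu$ and $B^2\le B$. So the squared denominator is at most $\mu-w\,x^\top Dx$. With $\xi=Y^*\gamma_1$ and $\eta=Y^*B\gamma_1$, it follows that
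$$(\psi,\gamma_1)^2\ge\frac{(u\cdot\xi)^2-2w|\xi||x\cdot\eta|}{\mu}\Big(1+\frac{w\,x^\top Dx}{\mu}\Big)\ge(\hat\gamma_1,\gamma_1)^2+w(F_+-F_-),$$
where
$$F_+=\frac{(u\cdot\xi)^2\,x^\top Dx}{\mu^2},\qquad F_-=\frac{4|\xi||x\cdot\eta|}{\mu}.$$

Weighting the law of $Y$ by $w$ gives $\det(I+\Gamma)^{-m/2}$ times the Gaussian law with covariance $\tilde\Gamma=\Gamma(I+\Gamma)^{-1}$. Hence
$$\Delta_1(\psi;\nu,\Gamma)\ge\det(I+\Gamma)^{-m/2}\,E_{\tilde\Gamma}(F_+-F_-).\tag{5.10}$$
The operator $\tilde\Gamma$ has first eigenfunction $\gamma_1$ and norm at most one. From now on we work under $\tilde\Gamma$, and we call it $\Gamma$.

*Step 3: the selected level.* Put $A_l=\Gamma^{1/2}B_l\Gamma^{1/2}$, $T=\operatorname{tr}\Gamma$ and
$$R=1+\sum_l2^{(\kappa+1)l}v(A_l),\qquad R'=1+\sum_l\frac{2^{-\kappa l}}{T_r(A_l)},\qquad \rho=\frac{H_{2r}(\Gamma)}{1+T}.$$
If $\rho=0$ or some $T_r(A_l)$ vanishes, then $x=0$ by considering ranks. If $RR'=\infty$, then $x=0$ almost surely by Lemmas 1–3. In these cases $F_+=F_-=0$.

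Otherwise define $l_*$ and $h$ by removing the hats from the formulas for $\hat l$ and $\hat h$, and put
$$g_*=\frac{\rho^42^{-\kappa l_*}}{R'T}=\frac h{\epsilon T}.$$
For $l=l_*-j$, the definitions and Lemma 2 give
$$T_r(A_l)\ge\frac{2^{-\kappa l}}{R'}=\frac{h\,2^{\kappa j}}{\epsilon\rho^4},\qquad H_r(A_l)\le\sqrt r\,R\,2^{-(\kappa+1)l}\le\sqrt r\,\epsilon\rho h\,2^{(\kappa+1)j}.\tag{5.11}$$

Since $\|\Gamma\|\le1$, we have $E\exp(-\operatorname{tr}G)\le\exp(-T/2)$, and so $P(\operatorname{tr}G\le T/4)\le\exp(-T/4)$. Thus $(1+T)/(1+\operatorname{tr}G)\in\mathcal M(\infty)$. Lemmas 1–3 now give
$$R/\hat R\in\mathcal M(r(r+1)),\qquad R'/\hat R'\in\mathcal M(\infty),\qquad\hat\rho/\rho\in\mathcal M(\infty).$$
The reciprocals of these three ratios are $O_P(1)$. For the first two this follows from first moments, and for the third from Lemma 1(iii). Therefore
$$\hat l-l_*=O_P(1),\qquad h/\hat h=O_P(1),\qquad P(\hat l=l_*-j)\le C2^{-sj}\quad(j\ge0),\tag{5.12}$$
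for any fixed $s<r(r+1)$.

*Step 4: the negative term.* On the event $\{\hat l=l\}$, use (5.1) for $D_l$. Put $Z_l=(z_1,\dots,z_{r-1})$ and $E_r=E_r(D_l)$. By (5.2), $|\xi||x\cdot\eta|=|z(\gamma_1)|\,|x\cdot\zeta|$, where $\zeta=\sum_ia_i(\gamma_1,f_i)z_i$. The part $\zeta'$ of this sum with $i\ge r$ is normal with covariance at most $H_r(A_l)^2I$.

The vector $y=(a_i\,x\cdot z_i)_{i<r}$ satisfies
$$Z_ly=(D_l-T_r(A_l)I-E_r)x.$$
By Lemma 1(i) and the definition of $\Pi$, the right side has norm at most $\hat h+2\|E_r\|$. Hence
$$|x\cdot\zeta|\le|y|+|\zeta'|\le\frac{\hat h+2\|E_r\|}{s_{\min}(Z_l)}+|\zeta'|.$$
This bound does not involve the $r-1$ largest eigenvalues of $A_l$, which is the purpose of $\Pi$.

Together with (5.11), it shows that on $\{\hat l=l=l_*-j\}$,
$$F_-\le\epsilon g_*\,(2^{\kappa j}+2^{(\kappa+1)j})\,U_l .$$
Here $U_l$ is $(T/\mu)(1+1/s_{\min}(Z_l))$ times a variable in $\mathcal M(\infty)$. Because $m\ge4r$, Lemma 1(ii) and (5.3) place the first two factors in $\mathcal M(2r)$ and $\mathcal M(3r)$. So $EU_l^r\le C$. By Hölder's inequality and (5.12),
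$$EF_-\le C\epsilon g_*\Big(\sum_{j<0}2^{\kappa j}+\sum_{j\ge0}2^{(\kappa+1)j-s(1-1/r)j}\Big)\le C\epsilon g_*.\tag{5.13}$$
The last series converges for $s$ near $r(r+1)$, since $\kappa+1<r^2-1$.

*Step 5: the positive term.* Since $\hat l-l_*=O_P(1)$, a family that is $O_P(1)$ uniformly in $l$ is still $O_P(1)$ at $l=\hat l$. At this level, (5.11) and (5.12) give
$$\|E_r\|/\hat h=O_P(\epsilon\rho),\qquad\|E_r\|/T_r(A_{\hat l})=O_P(\epsilon^2).$$

Let $P_0$ be the projection onto the orthogonal complement of the columns of $Z_{\hat l}$, and write $T_r=T_r(A_{\hat l})$. Then $(D-T_rI)P_0=E_rP_0$. On the range of $I-\Pi$, we have $D-T_rI\ge\hat h-\|E_r\|$. So, when $\hat h>\|E_r\|$,
$$|x|\ge|P_0u|-\|(I-\Pi)P_0\|\ge|P_0u|-\frac{\|E_r\|}{\hat h-\|E_r\|}.$$
Lemma 5 gives $\rho/|P_0u|=O_P(1)$. Using Lemma 1 as well, we find constants $c,C,C_1$ such that, for all small $\epsilon$, the following hold together with probability at least $1/2$:
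$$|\hat l-l_*|\le C_1,\quad |x|\ge c\rho,\quad \mu_m(D)\ge c\,2^{-\kappa l_*}/R',\quad (u\cdot\xi)^2\ge c\lambda_1,\quad\mu\le CT.$$
Also $\lambda_1\ge H_1(\Gamma)^2/T\ge\rho^2T$. On this event, therefore, $F_+\ge cg_*$.

Fix $\epsilon$ small enough. By (5.13), $E(F_+-F_-)\ge cg_*>0$ whenever $RR'<\infty$ and $\rho>0$. In all other cases this expectation is zero. By (5.10), $\psi$ is safe. At $\tilde\Gamma_0$, the bounds (5.9) give $RR'<\infty$, and $\rho>0$ because the rank is infinite. So the gain at $\Gamma_0$ is strictly positive. □

**Proof of Theorem 4.2.** Constants may depend on $C_0,\beta,b$ and $g$.

*Lower bound.* We have $|(\psi,\gamma_1)^2-(\hat\gamma_1,\gamma_1)^2|\le\{1-(\psi,\hat\gamma_1)^2\}^{1/2}$. A gain of at least $g$ therefore implies $E\{1-(\psi,\hat\gamma_1)^2\}\ge g^2$. By Lemma 1 and the hypotheses on $\Gamma_M$, there is $\delta$ such that $P(\mathcal A^c)\le g^2/2$ for all $M\ge m$. Apply Lemma 4 in $\mathbb R^M$, where $\tau_M=0$ and $\hat\gamma^h=\hat\gamma_1$. It shows that the worst-case excess risk is at least $cM^{-m(m+3)/4}$.

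*Upper bound.* Choose $\kappa\in(2\beta-2,r^2-2)$ and $\delta>0$ such that $(2+4\delta)(\beta-1)\le\kappa-\delta$ and $\kappa/(2+4\delta)\ge b$. Define $N_l$ as in Step 1, and let $L$ be the largest $l$ with $N_l\le M$. Then $2^{-\kappa L}\le CM^{-b}$. For $\Gamma_0=\Gamma_M$, the left side of (5.8) is at least $N_l\tilde\lambda_{N_l}\ge cN_l^{1-\beta}$. So (5.8) holds for $l\le L$, with $c_0$ independent of $M$.

Use the estimator of Step 2 with all sums restricted to $l\le L$, and set $x=0$ when $\hat l>L$. Steps 3 and 4 are unchanged. If $l_*+C_1\le L$, Step 5 also applies, and $E(F_+-F_-)\ge cg_*$. Otherwise, since $\rho\le\min(1,T)$, we have $g_*\le2^{-\kappa l_*}\le C2^{-\kappa L}$. By (5.10) and (5.13), the excess risk is then at most $CM^{-b}$.

When the true covariance is $\Gamma_M$, the quantities $R$, $R'$, $1/\rho$, $T$ and $\det(I+\Gamma_M)$ are bounded uniformly in $M$. Thus $l_*$ is bounded and $g_*$ is bounded below. For large $M$, the gain is at least a constant $g_0>0$. □
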